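\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\carr}{carr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}

\title{Two-hidden-layer Networks Approximate Maps between\\ Triangulable Spaces: a Short Constructive Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Paluzo-Hidalgo, Gonzalez-Diaz and Guti\'errez-Naranjo states that every continuous map between finitely triangulable metric spaces can be approximated by an explicit feed-forward network with two hidden layers. The network must take its values exactly in the target complex. We give a short, self-contained proof that uses no subdivisions, no simplicial maps and no earlier approximation theorem. Once sample points are sorted by decreasing norm, two layers with one neuron per sample in each compute an exact partition of unity with small supports. The output layer averages rounded sample values. The proof works with the ReLU or a bounded ramp as the only activation function, and the domain may be any compact subset of $\R^n$.
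\end{abstract}

\section{Introduction}

By the \emph{Universal Approximation Theorem} \cite{Cybenko,Hornik}, feed-forward networks with one hidden layer are dense among the continuous real functions on a compact subset of $\R^n$. Its best-known proofs do not exhibit the weights. Paluzo-Hidalgo, Gonzalez-Diaz and Guti\'errez-Naranjo \cite{PGG} gave a constructive counterpart for a continuous map $g:X\to Y$ between metric spaces with finite triangulations $\tau_K:X\to|K|$ and $\tau_L:Y\to|L|$. Their main theorem \cite[Theorem~6]{PGG} provides an explicit two-hidden-layer network $\N$ such that $\tau_L^{-1}\circ\N\circ\tau_K$ is uniformly close to $g$. This asks for more than uniform approximation: $\N$ must send $|K|$ \emph{into} $|L|$, a set that need not be convex and may have empty interior. Their argument subdivides both complexes repeatedly, controls the mesh in the metric of $Y$, and invokes the Simplicial Approximation Theorem. It then encodes the resulting simplicial map in a network whose last activation function tests signs and divides.

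Elementary proofs are known for real-valued functions. Monico \cite{Monico} uses three hidden layers. Sung \cite{Sung} uses two, by means of separation lemmas and a Tietze-type iteration. Neither result confines the values to a prescribed complex. Another line of research concerns exact representation. Brunck, Hertrich, Ruess, Stade and Yehudayoff \cite{Brunck} proved that two hidden ReLU layers compute every continuous piecewise linear function; see also \cite{Zimmermann}, and \cite{HJX} for finite element functions. Together with simplicial approximation, this yields the theorem for ordinary ReLU networks, but through a much harder result.

In this paper, we prove the theorem directly for ordinary networks, with an affine output layer and one continuous activation function fixed in advance. In particular, we use neither discontinuous neurons nor division. There are two steps. First, we sort a fine sample of $|K|$ by decreasing norm and let each sample point cut off a half-space. Each cut removes only a small piece of what the earlier cuts left, so a telescoping sum gives a partition of unity with small supports. Second, we discard the small barycentric coordinates of the sampled values. After this rounding, all the values averaged at a given input lie in a single simplex of $L$. The only tools are the Cauchy--Schwarz inequality and uniform continuity.

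Several of these ideas have a history. Removing points by successive half-spaces is the principle of sequential learning and of threshold decision lists \cite{MGR,Anthony}. That a hyperplane can cut a piece of small diameter from a ball underlies the theory of dentability \cite[Chapter~5]{BL}, and Hanin and Sellke \cite{HS} used related geometry to build deep narrow networks. Telescoping partitions of unity \cite[Theorem~2.13]{Rudin} and the suppression of small barycentric coordinates are standard devices. Our contribution is the two-layer formula of Proposition~\ref{prop:pu} and the proof that results from it.

Section~\ref{sec:background} fixes the notation. Sections~\ref{sec:pu} and~\ref{sec:round} contain the two steps, and Section~\ref{sec:main} completes the proof. The remaining sections are not needed for it: Section~\ref{sec:complexity} discusses width and depth, Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} concludes.

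\section{Background}\label{sec:background}

This section collects the definitions we need. Norms are Euclidean unless indicated otherwise, and all spaces are non-empty.

\subsection{Multi-layer Feed-forward Networks}

Fix a continuous non-decreasing function $\phi:\R\to\R$ such that
\[
\phi(t)=0\ \text{ for } t\le 0,\qquad \phi(1)=1 .
\]
Examples are the ReLU $\max\{0,t\}$ and the ramp $\min\{1,\max\{0,t\}\}$.

\begin{definition}
A \emph{two-hidden-layer feed-forward network} is a map $\N:\R^n\to\R^m$ of the form
\[
\N(x)=W^{(3)}\phi\Big(W^{(2)}\phi\big(W^{(1)}x+b_1\big)+b_2\Big)+b_3,
\]
where the $W^{(i)}$ are matrices, the $b_i$ are vectors, and $\phi$ acts on each coordinate. The \emph{widths} of the hidden layers are the dimensions of $b_1$ and $b_2$.
\end{definition}

Definition~1 of \cite{PGG} asks for a bounded, continuous, non-constant activation function in every layer, including the last. To meet it literally, take the ramp for $\phi$ and clip each output coordinate to an interval $[-c,c]$ with $c>0$ and $|L|\subseteq[-c,c]^m$. Clipping does not change values that lie in $|L|$.

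\subsection{Simplicial Complexes}

A \emph{finite simplicial complex} $L$ in $\R^m$ is a finite family of simplices that is closed under taking faces and in which any two simplices are disjoint or meet in a common face. Its union is written $|L|$. A \emph{finite triangulation} $(L,\tau_L)$ of a space $Y$ is such a complex together with a homeomorphism $\tau_L:Y\to|L|$.

\begin{definition}
Given $z\in|L|$, write $z=\sum_v\lambda_v(z)\,v$ as a convex combination of the vertices of a simplex of $L$ that contains $z$, and put $\lambda_v(z)=0$ for all other vertices $v$ of $L$. The numbers $\lambda_v(z)$ are the \emph{barycentric coordinates} of $z$. The vertices with $\lambda_v(z)>0$ span a simplex of $L$, the \emph{carrier} $\carr(z)$.
\end{definition}

Since simplices meet in common faces, $\lambda_v(z)$ does not depend on the simplex chosen. Each $\lambda_v$ is affine on each of the finitely many closed simplices, and is therefore continuous on $|L|$.

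\section{Feed-forward Networks and Partitions of Unity}\label{sec:pu}

In this section, we build the two hidden layers. Let $R,\delta>0$, and let $A\subseteq\R^n$ lie in the closed ball of radius $R$ about the origin. Let $a_1,\dots,a_M\in A$ be a \emph{$\delta$-net}, meaning that each point of $A$ is at distance at most $\delta$ from some $a_j$. Number the points so that
\[
\|a_1\|\ge\|a_2\|\ge\dots\ge\|a_M\|.
\]
The neurons of the first and second hidden layers are, for $1\le j\le M$,
\begin{equation}\label{eq:layers}
h_j(x)=\phi\Big(2+\frac{\langle a_j,\,x-a_j\rangle}{R\delta}\Big),
\qquad
T_j(x)=\phi\big(1-h_1(x)-\dots-h_j(x)\big).
\end{equation}
Put $T_0=\phi(1)=1$ and $p_j=T_{j-1}-T_j$.

\begin{proposition}\label{prop:pu}
For every $x\in A$, the numbers $p_1(x),\dots,p_M(x)$ are non-negative and sum to $1$. If $p_j(x)>0$, then $\|x-a_j\|^2<6R\delta$.
\end{proposition}

\begin{proof}
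Since $\phi$ is non-negative and non-decreasing, $T_0\ge T_1\ge\dots\ge T_M$, so $p_j\ge0$. Choose $i$ with $\|x-a_i\|\le\delta$. By Cauchy--Schwarz, $\langle a_i,x-a_i\rangle\ge-R\delta$, so $h_i(x)\ge1$. Hence $T_j(x)=0$ for all $j\ge i$, and $\sum_jp_j(x)=T_0-T_M(x)=1$.

Suppose that $p_j(x)>0$, that is, $T_{j-1}(x)\ne T_j(x)$. Then $j\le i$, so $\|a_j\|\ge\|a_i\|$. Also $h_j(x)\ne0$, so $\langle a_j,x-a_j\rangle>-2R\delta$. Therefore
\[
\|x-a_j\|^2=\|x\|^2-\|a_j\|^2-2\langle a_j,x-a_j\rangle
<\|x\|^2-\|a_i\|^2+4R\delta\le6R\delta,
\]
because $\|x\|^2-\|a_i\|^2=\langle x+a_i,x-a_i\rangle\le2R\delta$.
\end{proof}

For any $y_1,\dots,y_M\in\R^m$, and with $y_{M+1}=0$, the map
\begin{equation}\label{eq:net}
\N(x)=\sum_{j=1}^Mp_j(x)\,y_j=y_1+\sum_{j=1}^MT_j(x)\,(y_{j+1}-y_j)
\end{equation}
is a two-hidden-layer feed-forward network with both widths equal to $M$. Its parameters are
\begin{gather*}
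W^{(1)}=\frac1{R\delta}\begin{pmatrix}a_1^{\top}\\ \vdots\\ a_M^{\top}\end{pmatrix},\qquad
W^{(2)}=-\begin{pmatrix}1&&0\\ \vdots&\ddots&\\ 1&\cdots&1\end{pmatrix},\qquad
W^{(3)}=\begin{pmatrix}y_2-y_1&\cdots&y_{M+1}-y_M\end{pmatrix},\\
b_1=\Big(2-\frac{\|a_j\|^2}{R\delta}\Big)_{j=1}^M,\qquad
b_2=(1,\dots,1)^{\top},\qquad b_3=y_1 .
\end{gather*}

\section{Rounding in a Simplicial Complex}\label{sec:round}

An average of nearby points of $|L|$ can fall outside $|L|$. In this section, we prevent this by moving each point slightly.

Let $L$ be a finite simplicial complex with $\ell$ vertices, let $D$ be the diameter of $|L|$, and let $0<\theta\le1/\ell$. Given $y\in|L|$, choose a vertex $u$ for which $\lambda_u(y)$ is largest, and transfer to $u$ every coordinate smaller than $\theta$:
\begin{equation}\label{eq:round}
[y]_\theta=u+\sum_{v\,:\,\lambda_v(y)\ge\theta}\lambda_v(y)\,(v-u).
\end{equation}

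\begin{proposition}\label{prop:round}
Let $y,z\in|L|$ satisfy $|\lambda_v(y)-\lambda_v(z)|<\theta$ for every vertex $v$. Then $[y]_\theta\in\carr(z)$ and $\|[y]_\theta-z\|\le2\ell D\theta$.
\end{proposition}

\begin{proof}
Since $\lambda_u(y)\ge1/\ell\ge\theta$, the point $[y]_\theta$ is a convex combination of vertices $v$ with $\lambda_v(y)\ge\theta$. All these vertices have $\lambda_v(z)>0$, so $[y]_\theta\in\carr(z)$. Now compare \eqref{eq:round} with $z=u+\sum_v\lambda_v(z)(v-u)$. For each of the $\ell$ vertices $v$, the two coefficients of $v-u$ differ by less than $2\theta$, and $\|v-u\|\le D$.
\end{proof}

\section{Universal Approximation between Triangulable Spaces}\label{sec:main}

We now combine the two steps. The following algorithm specifies the network.

\begin{algorithm}\label{alg}
\emph{Input:} metric spaces $X$ and $Y$ with finite triangulations $(K,\tau_K)$ and $(L,\tau_L)$, where $|K|\subseteq\R^n$ and $|L|\subseteq\R^m$; a continuous map $g:X\to Y$; and $\epsilon>0$.

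Put $f=\tau_L\circ g\circ\tau_K^{-1}$. Let $\ell$ and $D$ be as in Section~\ref{sec:round}, and let $R>0$ bound the norm on $|K|$.
\begin{enumerate}
\item Take $\theta\in(0,1/\ell]$ such that $d_Y\big(\tau_L^{-1}(y),\tau_L^{-1}(z)\big)\le\epsilon$ whenever $y,z\in|L|$ and $\|y-z\|\le2\ell D\theta$.
\item Take $r>0$ such that $|\lambda_v(f(x))-\lambda_v(f(x'))|<\theta$ for every vertex $v$ of $L$ whenever $x,x'\in|K|$ and $\|x-x'\|<r$.
\item Put $\delta=r^2/(6R)$, and take a $\delta$-net $a_1,\dots,a_M$ of $A=|K|$, sorted by decreasing norm.
\end{enumerate}
\emph{Output:} the network \eqref{eq:net} with $y_j=[f(a_j)]_\theta$.
\end{algorithm}

All three choices are possible by compactness: the maps $\tau_L^{-1}$ and $\lambda_v\circ f$ are uniformly continuous, and $|K|$ has a finite $\delta$-net. An explicit net is given in Section~\ref{sec:complexity}. The numbers $\theta$ and $r$ are read from moduli of continuity, and they take the place of the two numbers of subdivisions in \cite{PGG}.

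\begin{theorem}[{\cite[Theorem~6]{PGG}}]\label{th:main}
Let $g:X\to Y$ be a continuous map between metric spaces with finite triangulations $(K,\tau_K)$ and $(L,\tau_L)$, and let $\epsilon>0$. The two-hidden-layer feed-forward network $\N$ of Algorithm~\ref{alg} maps $|K|$ into $|L|$, and $\tilde\N=\tau_L^{-1}\circ\N\circ\tau_K$ satisfies
\[
\sup_{\xi\in X}d_Y\big(g(\xi),\tilde\N(\xi)\big)\le\epsilon .
\]
\end{theorem}

\begin{proof}
Let $\xi\in X$, $x=\tau_K(\xi)$ and $z=f(x)=\tau_L(g(\xi))$. By Proposition~\ref{prop:pu}, $\N(x)$ is a convex combination of points $y_j$ with $\|x-a_j\|<r$. By Step~2 and Proposition~\ref{prop:round}, each such $y_j$ lies in the convex set
\[
\big\{y\in\carr(z)\ :\ \|y-z\|\le2\ell D\theta\big\}\subseteq|L|.
\]
Hence so does $\N(x)$, and Step~1 gives $d_Y\big(g(\xi),\tilde\N(\xi)\big)\le\epsilon$.
\end{proof}

\begin{remark}
The complexes need not be pure or of full dimension. Indeed, the proof uses nothing about $|K|$ except that it is a compact subset of $\R^n$. For a continuous map $f$ from such a set to $\R^m$ with no constraint on the values, rounding is unnecessary. With $y_j=f(a_j)$, Proposition~\ref{prop:pu} alone bounds the error by the modulus of continuity of $f$ at $\sqrt{6R\delta}$. This recovers the ReLU case of the main theorem of \cite{Sung}.
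\end{remark}

\begin{remark}
Like a simplicial approximation, $\N$ sends each $x\in|K|$ into $\carr(f(x))$. Thus $(1-t)f+t\N$ stays in $|L|$ for $0\le t\le1$, and $\tilde\N$ is homotopic to $g$. We do not claim that $\N$ is a simplicial map. The exact representation of simplicial maps, which is the intermediate step \cite[Theorem~4]{PGG}, is neither used nor reproved here.
\end{remark}

\section{Complexity of the Network}\label{sec:complexity}

As in \cite{PGG}, the number of neurons is known before the network is built.

\begin{proposition}\label{prop:width}
Let $K$ have dimension $d$ and $k$ maximal simplices, and put $q=\lfloor12dR^2/r^2\rfloor+1$. In Step~3 of Algorithm~\ref{alg}, one may take the points of $|K|$ whose barycentric coordinates are multiples of $1/q$. Both hidden layers then have width $M\le k(q+1)^d$.
\end{proposition}

\begin{proof}
Each maximal simplex contains at most $(q+1)^d$ such points. Given any point of that simplex, round all its coordinates but one down to multiples of $1/q$, and add the excess to the remaining coordinate. Edges have length at most $2R$, so the point moves by at most $2Rd/q\le\delta$.
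\end{proof}

If $f$ and $\tau_L^{-1}$ are Lipschitz on their domains, and so are the coordinates $\lambda_v$, then $\theta$ and $r$ can be taken proportional to $\epsilon$. The width is then $O(\epsilon^{-2d})$ as $\epsilon\to0$. We have not tried to optimize it.

The depth, on the other hand, cannot be reduced if the output layer is affine. The reason is the known inability of one hidden layer to localize; see \cite{CLM} for threshold units. We include the standard argument by difference operators.

\begin{proposition}
Let $|K|=[-1,1]^2$, let $|L|$ be the union of the segments from $(0,0)$ to $(1,0)$ and to $(0,1)$, and let
\[
g(x)=\big(\max\{0,1-2\|x\|_\infty\},\ \max\{0,2\|x\|_\infty-1\}\big).
\]
For any function $\psi:\R\to\R$, no network $\N(x)=c_0+\sum_{i=1}^s\psi(\langle w_i,x\rangle+\beta_i)\,c_i$ with $s\ge1$ and $c_i\in\R^2$ maps $|K|$ into $|L|$ with uniform error at most $1/4$.
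\end{proposition}

\begin{proof}
Suppose that $\N=(\N_1,\N_2)$ does. Where $3/4\le\|x\|_\infty\le1$ we have $\N_2>0$, and hence $\N_1=0$. Let $F$ equal $\N_1$ on $|K|$ and $0$ elsewhere. Choose non-zero vectors $t_i\perp w_i$ with $\sum_i\|t_i\|<1/4$, and write $\Delta_tF(x)=F(x+t)-F(x)$. These operators commute, so $\Delta=\Delta_{t_1}\cdots\Delta_{t_s}$ annihilates $\N_1$.

The points at which $\Delta F(x)$ evaluates $F$ are less than $1/4$ apart. So either all lie in $|K|$, where $F=\N_1$, or all lie outside $[-3/4,3/4]^2$, where $F=0$. Thus $\Delta F=0$. Each $\Delta_{t_i}$ maps the functions of bounded support injectively to themselves, since a periodic function of bounded support is zero. Hence $F=0$, contradicting $F(0)\ge3/4$.
\end{proof}

\section{Example}\label{sec:example}

Let $X=Y=|K|=|L|=\{x\in\R^2:|x_1|+|x_2|=1\}$, with vertices $\pm e_1,\pm e_2$ and with $\tau_K,\tau_L$ the identity. Here $R=1$, $\ell=4$, $D=2$ and $\lambda_{\pm e_i}(y)=\max\{0,\pm y_i\}$. If $g$ is $C$-Lipschitz with $C>0$, and $0<\epsilon\le4$, we can take
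\[
\theta=\epsilon/16,\qquad r=\theta/C,\qquad \delta=r^2/6 .
\]
The net of Proposition~\ref{prop:width} consists of the $4q$ points $(s/q,t/q)$ with $s,t$ integers and $|s|+|t|=q$.

Sorting puts the four corners first and then moves towards the midpoints of the edges. The neuron of the corner $e_1$ is $\phi\big(2+(x_1-1)/\delta\big)$, which vanishes outside the small cap $x_1>1-2\delta$. The neuron of a sample nearest to a midpoint is active along the whole edge. By its turn, however, the earlier neurons have removed all but a short piece of that edge, so its function $p_j$ still has small support.

To see the role of rounding, suppose that two sampled values are $(0.99,0.01)$ and $(0.99,-0.01)$. Their midpoint is not in $|L|$. If $\theta>0.01$, both values are rounded to $(1,0)$. If $\theta\le0.01$, Step~2 and Proposition~\ref{prop:pu} ensure that they never both receive positive weight at the same input.

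\section{Conclusion}\label{sec:conclusion}

The main theorem of \cite{PGG} follows from two formulas. The sorted neurons \eqref{eq:layers} give an exact partition of unity, and the rounding \eqref{eq:round} keeps the resulting averages inside the target complex. The hidden layers depend only on the domain and the sampling scale. At a given scale, the map being approximated enters only through finitely many rounded values in the output layer.

\end{document}
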